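# Correctness of Model Generators with Backjumping and Learning — A Direct Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model generator is correct if it stops, reports only models, and fails only when there are none. Lierler and Truszczynski (2011) expressed these requirements as three properties of a transition system for "satisfiability modulo answer-set programming." Their proof uses loop formulas and a resolution-based analysis of conflicts. We prove the same theorem, for every finite propositional theory of their formalism, directly from the definitions and with two short lemmas. The argument needs no loop formulas, no resolution and no decision levels. The first lemma also yields the equality of the graphs that represent the solvers CLASP and MINISAT(ID) and, for total PC(ID) theories, the correspondence between models and answer sets.

## 1 Introduction

Programs that search for models of propositional theories combine propagation with decisions, backjumping and learning. Nieuwenhuis et al. (2006) proposed to describe such a program by a graph whose paths are its possible executions. Lierler (2011) carried this method over to answer-set programming (ASP). Lierler and Truszczynski (2011) then introduced the formalism SM(ASP), in which a set of clauses is paired with a logic program. They showed that a single transition system, SML(ASP), describes the ASP solvers CMODELS and CLASP and, on total theories of the logic PC(ID), the solver MINISAT(ID).

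These descriptions rest on the correctness theorem for SML(ASP), Proposition 9 of their paper. Its hardest step is to show that a solver cannot get stuck in an inconsistent state. The original proof attaches a reason clause to each propagated literal, using loop formulas for literals that come from unfounded sets. It then resolves these clauses until only one literal of the highest decision level remains. A separate invariant shows that failure is sound, and termination is referred to Lierler (2010).

In this paper we derive the full theorem from one feature of the rules: *a literal keeps the same predecessors for as long as it stays in the state*. Whatever justified appending the literal therefore still holds. It follows that a model containing the literals up to and including the last decision contains the entire state. If the state is inconsistent, there is no such model. When a decision is present, this is exactly the condition for a backjump. When none is present, it says that the theory has no models. Termination is read off a binary word that marks the positions of the decisions.

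We recall the definitions in Section 2 and state the theorem in Section 3. Section 4 treats PC(ID). Section 5 identifies the ideas we take from earlier work and the steps we eliminate. Complete proofs, which use no outside results, are in the appendix.

## 2 Preliminaries

The definitions are those of Lierler and Truszczynski (2011). All programs and sets of clauses are finite.

**Literals and Records.** We write $\overline l$ for the dual of a literal $l$. A *clause* is a nonempty disjunction of literals, whose order we disregard. For a disjunction $C$, the set of duals of its literals is $\overline C$. For a set or list $P$ of literals, the disjunction of their duals is $\overline P$.

A set of literals is *inconsistent* if it contains a literal and its dual. An *assignment* over a set $A$ of atoms contains exactly one of $a$, $\neg a$ for each $a\in A$, and nothing else. The set of atoms that are true in an assignment $N$ is $N^+$.

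A *record* over $A$ is a list of distinct literals over $A$. Some of them may carry the mark $\Delta$ and are called *decisions*. When convenient, we treat a record as the set of its literals. A literal $l$ is *unassigned* by a record that contains neither $l$ nor $\overline l$.

**Logic Programs.** A *program* is a set of rules

$$a_0\leftarrow a_1,\dots,a_k,\ \mathit{not}\ a_{k+1},\dots,\mathit{not}\ a_m,\ \mathit{not}\ \mathit{not}\ a_{m+1},\dots,\mathit{not}\ \mathit{not}\ a_n,$$

where $a_1,\dots,a_n$ are atoms and $a_0$ is an atom or $\bot$. In the latter case the rule is a *constraint*, and we require $n>0$. We abbreviate the rule as $a_0\leftarrow B$ and put

$$B^{pos}=\{a_1,\dots,a_k\},\qquad s(B)=\{a_1,\dots,a_k,\neg a_{k+1},\dots,\neg a_m,a_{m+1},\dots,a_n\}.$$

The set $\Pi^{cl}$ consists of the clauses $a_0\vee\overline{s(B)}$, with $\bot$ omitted, for the rules of a program $\Pi$. The atoms that are heads of rules form the set $Head(\Pi)$. An atom is identified with the rule that has it as head and has an empty body.

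Let $X$ be a set of atoms. The *reduct* of $\Pi$ relative to $X$ contains $a_0\leftarrow B^{pos}$ for each rule of $\Pi$ with $a_{k+1},\dots,a_m\notin X$ and $a_{m+1},\dots,a_n\in X$. The set $X$ is an *answer set* of $\Pi$ if it is minimal among the sets of atoms that satisfy this reduct (Lifschitz et al. 1999).

Let $M$ be a consistent set of literals. A set $U$ of atoms of $\Pi$ is *unfounded* on $M$ with respect to $\Pi$ if, for each rule $a\leftarrow B$ of $\Pi$ with $a\in U$, either $M$ contains the dual of a literal of $s(B)$ or $B^{pos}\cap U\neq\emptyset$.

**Satisfiability Modulo ASP.** An *SM(ASP) theory* $[F,\Pi]$ consists of a set $F$ of clauses and a program $\Pi$. Throughout, $A$ is the set of atoms occurring in $F$ or $\Pi$, and

$$\Pi^o=\Pi\cup\{a\leftarrow \mathit{not}\ \mathit{not}\ a \mid a\in A\setminus Head(\Pi)\}.$$

A *model* of $[F,\Pi]$ is an assignment $N$ over $A$ such that $N\models F$ and $N^+$ is an answer set of $\Pi\cup(N^+\setminus Head(\Pi))$. The notation $F,\Pi\models G$ means that $G$ holds in all models of $[F,\Pi]$.

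## 3 Correctness of Backjumping and Learning for SM(ASP)

The graph $\mathrm{SML(ASP)}_{F,\Pi}$ has a node *FailState*. Its other nodes, or *states*, are the pairs $M\|\Gamma$, where $M$ is a record over $A$ and $\Gamma$ is a set of clauses over $A$ with $F,\Pi^o\models\Gamma$. Six rules give the edges.

| Rule | Edge | Condition |
|---|---|---|
| *Unit Propagate Learn* | $M\Vert\Gamma\Longrightarrow M\,l\Vert\Gamma$ | $C\vee l\in F\cup\Pi^{cl}\cup\Gamma$ and $\overline C\subseteq M$ |
| *Unfounded* | $M\Vert\Gamma\Longrightarrow M\,\neg a\Vert\Gamma$ | $a$ belongs to a set unfounded on $M$ with respect to $\Pi^o$ |
| *Decide* | $M\Vert\Gamma\Longrightarrow M\,l^\Delta\Vert\Gamma$ | $l$ is unassigned by $M$ |
| *Backjump* | $P\,l^\Delta Q\Vert\Gamma\Longrightarrow P\,l'\Vert\Gamma$ | $P\,l^\Delta Q$ is inconsistent and $F,\Pi^o\models l'\vee\overline P$ |
| *Fail* | $M\Vert\Gamma\Longrightarrow\mathit{FailState}$ | $M$ is inconsistent and has no decisions |
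| *Learn* | $M\Vert\Gamma\Longrightarrow M\Vert\Gamma\cup\{C\}$ | $C$ is a clause over the atoms of $F$ and $F,\Pi^o\models C$ |

Records have no repetitions, so a literal can be appended only to a list that does not already contain it. All rules except *Learn* are *basic*, and so are the edges they give. A node is *semi-terminal* if no basic edge leaves it. It is *reachable* if some path leads to it from $\emptyset\|\emptyset$.

The following is Proposition 9 of Lierler and Truszczynski (2011), with an explicit bound added in part (a).

**Proposition 1.** *Let $[F,\Pi]$ be an SM(ASP) theory. In the graph $\mathrm{SML(ASP)}_{F,\Pi}$:*

*(a) the number of basic edges on any path is finite, and in fact less than $2^{2|A|+1}$;*

*(b) if $M\|\Gamma$ is reachable and semi-terminal, then $M$ is a model of $[F,\Pi]$;*

*(c) FailState is reachable exactly when $[F,\Pi]$ has no models.*

For instance, let $F=\{\neg a\vee b\}$ and $\Pi=\{b\leftarrow b\}$. Omitting $\Gamma=\emptyset$, the rules *Decide*, *Unit Propagate Learn*, *Unfounded*, *Backjump* and *Unfounded* give the path

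$$\emptyset\ \Longrightarrow\ a^\Delta\ \Longrightarrow\ a^\Delta\,b\ \Longrightarrow\ a^\Delta\,b\,\neg b\ \Longrightarrow\ \neg a\ \Longrightarrow\ \neg a\,\neg b .$$

This path shows both parts of our argument. A model containing $a$ would have to contain $b$ and then $\neg b$. Hence $\neg a$ is entailed, which justifies the backjump. Next, write $0$ for a decision and $1$ for any other literal. The records become the words $\varepsilon, 0, 01, 011, 1, 11$, which increase in dictionary order.

**Remark 1.** Any proof of (b) must use some property of reachable states. For $F=\{a\vee\neg a\}$ and $\Pi=\emptyset$, neither $a$ nor $\neg a$ is entailed, so the inconsistent state $a^\Delta\,\neg a\|\emptyset$ is semi-terminal. We use only the fact that each literal of a reachable record was appended to its predecessors by one of the rules.

## 4 PC(ID) Theories and Their Solvers

A *PC(ID) theory* (Denecker 2000), in the form used by Lierler and Truszczynski, is a pair $(F,\Pi)$ of a set of clauses and a program without constraints. For a consistent set $M$ of literals over $A$, let $W(M)$ be the result of adding to $M$

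- each atom $a$ such that $\Pi^o$ has a rule $a\leftarrow B$ with $s(B)\subseteq M$, and
- each literal $\neg a$ such that $a$ belongs to a set unfounded on $M$ with respect to $\Pi^o$.

For inconsistent $M$, let $W(M)$ consist of all literals over $A$. Iterating $W$ from $M$ leads to a fixpoint $W^{fix}(M)$.

For an assignment $N$ over $A$, let $N^O$ be its restriction to the atoms outside $Head(\Pi)$. Then $N$ is a *model* of $(F,\Pi)$ if $N\models F$ and $N=W^{fix}(N^O)$. The theory is *total* if $W^{fix}(N^O)$ assigns every atom of $A$ whenever $N\models F$.

Let $F^r$ contain the constraint $\bot\leftarrow a_1,\dots,a_k,\mathit{not}\ a_{k+1},\dots,\mathit{not}\ a_m$ for each clause $\neg a_1\vee\dots\vee\neg a_k\vee a_{k+1}\vee\dots\vee a_m$ of $F$. The theory $(F,\Pi)$ is translated into the program $\pi=\Pi^o\cup F^r$.

The solvers work with a clausal form $\textit{ED-Comp}(\Pi')$ of the completion of a program $\Pi'$. Only one feature of its definition matters here. It consists of $(\Pi')^{cl}$ and of further clauses, possibly with auxiliary atoms, that depend only on the atoms of $\Pi'$ and on its rules other than constraints.

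The next statement comprises Propositions 10 and 11 of Lierler and Truszczynski (2011) and the first equivalence of their Proposition 6.

**Proposition 2.** *Let $(F,\Pi)$ be a PC(ID) theory and let $\pi=\Pi^o\cup F^r$.*

*(a) If $(F,\Pi)$ is total, then the following are equivalent for an assignment $N$ over $A$: $N$ is a model of $(F,\Pi)$; $N$ is a model of $[F,\Pi]$; $N^+$ is an answer set of $\pi$.*

*(b) The graphs $\mathrm{SML(ASP)}_{\textit{ED-Comp}(\pi),\,\pi}$ and $\mathrm{SML(ASP)}_{\textit{ED-Comp}(\Pi^o)\cup F,\,\Pi^o}$ are equal.*

Lierler and Truszczynski represent CLASP on the input $\pi$ by the first graph and MINISAT(ID) on a total theory $(F,\Pi)$ by the second, with the same priorities on rules. Part (b) thus gives their conclusion that the two abstract solvers coincide on total theories.

## 5 Related Work and Discussion

The closest work is the proof by Lierler and Truszczynski (2011). It shows that every non-decision literal has a reason clause, which is equivalent to our Lemma 2(b). We never select such a clause, because the condition of *Backjump* refers to the whole prefix $P$. This removes the loop formulas, the conflicting clauses, the resolution derivations and the case analysis on decision levels. The same lemma also does the work of their second invariant, which concerns models that satisfy all decisions. Their construction does show how a solver can compute a useful backjump clause. That is not part of the theorem, and our proof does not address it.

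For SAT and SAT modulo theories, Nieuwenhuis et al. (2006) already showed without resolution that a conflict permits failure or a backjump. The idea that reversing a decision is a legitimate backjump comes from their work. They divide a record into decision levels, maintain the invariant that each literal follows from the earlier *decisions*, and build a backjump clause from negated decisions. Lierler (2011) uses the same invariant. To preserve it, each propagation or backjump step must call on the induction hypothesis to pass from the decisions to the rest of the record. With the whole prefix in place of the decisions, the claim about a literal depends only on the edge that appended it. No levels and no auxiliary clause are then needed. The saving over this route is smaller than the saving over the original proof.

Dijkstra and Ahrens (2026) also use an invariant that refers to prefixes. It is defined by recursion over the record, for a SAT calculus without backjumping or learning. The abstract modular systems of Lierler and Truszczynski (2014) include learning, but they use chronological backtracking in place of *Backjump*.

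The remaining ingredients are known, and we prove them in the form we need. Lemma 1 is a version of the characterization of answer sets by unfounded sets (Saccà and Zaniolo 1990; Leone et al. 1997; Lee 2005). Its first step, a comparison of reducts, is the one Lierler and Truszczynski (2011) use for their Proposition 4. Deriving the soundness of a propagator from its monotonicity is a standard device; see Bogaerts et al. (2016, Lemma 3.3). Lexicographic termination arguments appear in Nieuwenhuis et al. (2006), and our binary words encode the ordering of trails used by Marić and Janičić (2011).

## 6 Conclusions

The correctness of SML(ASP) follows from two facts. The models of a theory are the assignments to which propagation can add nothing. Each non-decision literal of a reachable record holds in all models of the theory that contain its predecessors. Together with the dictionary order on binary words, these facts give all three parts of the theorem. The first of them also accounts for the agreement of abstract CLASP and abstract MINISAT(ID) on total PC(ID) theories.

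## Appendix: Proofs

### A.1 Proof of Proposition 1

Fix an SM(ASP) theory $[F,\Pi]$. In this subsection, unfounded sets are taken with respect to $\Pi^o$.

**Lemma 1.** *For an assignment $N$ over $A$, the following are equivalent:*

*(i) $N$ is a model of $[F,\Pi]$;*

*(ii) $N$ is a model of $[F,\Pi^o]$;*

*(iii) $N\models F\cup\Pi^{cl}$, and no set unfounded on $N$ meets $N^+$.*

*Proof.* Each condition requires $N\models F$, so assume this and put $X=N^+$. The programs $\Pi\cup(X\setminus Head(\Pi))$ and $\Pi^o$ have the same reduct $R$ relative to $X$, and $X\setminus Head(\Pi^o)=\emptyset$. Thus (i) and (ii) both say that $X$ is a minimal set satisfying $R$.

For $U\subseteq A$, the set $X\setminus U$ violates $R$ exactly when $\Pi^o$ has a rule $a_0\leftarrow B$ with

$$s(B)\subseteq N,\qquad B^{pos}\cap U=\emptyset,\qquad a_0\notin X\setminus U. \tag{1}$$

The clauses of the rules in $\Pi^o\setminus\Pi$ are tautologies. Taking $U=\emptyset$, we therefore see that $X$ satisfies $R$ if and only if $N\models\Pi^{cl}$. Assume this too, since otherwise (i)–(iii) all fail.

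Now $s(B)\subseteq N$ implies $a_0\in X$, so the last condition in (1) can be replaced by $a_0\in U$. As $N$ is an assignment, a rule satisfying (1) is then precisely a witness that $U$ is not unfounded on $N$. Hence $X\setminus U$ satisfies $R$ if and only if $U$ is unfounded on $N$. So $X$ is minimal if and only if no such $U$ meets $X$. ∎

From now on, "model" means a model of $[F,\Pi]$ or, equivalently, of $[F,\Pi^o]$. We say that $P$ *forces* $l$ if every model containing $P$ contains $l$. This restates the condition $F,\Pi^o\models l\vee\overline P$.

**Lemma 2.** *Let $M\|\Gamma$ be reachable, let $l$ be a literal of $M$, and let $P$ be the part of $M$ before $l$.*

*(a) If $l$ is a decision, then $l$ is unassigned by $P$.*

*(b) Otherwise, $P$ forces $l$.*

*Proof.* Records change only by losing a suffix or gaining a last literal. So $l$ was appended to $P$ itself by some edge on the path to $M\|\Gamma$. If the rule was *Decide* or *Backjump*, the claim is part of the condition of that rule. For the other two rules, let $N$ be a model containing $P$.

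*Unit Propagate Learn*: $N$ satisfies the clause $C\vee l$ that was used, by Lemma 1 or, for a learned clause, by the definition of a state. Since $\overline C\subseteq P\subseteq N$, we get $l\in N$.

*Unfounded*: here $l=\neg a$, where $a$ belongs to a set unfounded on $P$. Since $P\subseteq N$, this set is unfounded on $N$. By Lemma 1, $\neg a\in N$. ∎

*Proof of Proposition 1.* (a) Turn a record into a binary word by writing $0$ for each decision and $1$ for each other literal. *Unit Propagate Learn*, *Unfounded* and *Decide* extend the word, and *Backjump* changes a word $u0v$ into $u1$. Each of these steps strictly increases the word in dictionary order. *Learn* leaves the word unchanged, and *Fail* ends the path. A record has at most $2|A|$ literals, so there are at most $2^{2|A|+1}-1$ words. The bound follows.

For (b) and (c) we use the following consequence of Lemma 2(b).

> $(\ast)$ If $PQ\|\Gamma$ is reachable, $PQ$ is inconsistent, and $Q$ has no decisions, then no model contains $P$.

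Indeed, a model containing $P$ would contain each literal of $Q$ in turn, and so would be inconsistent.

(b) Let $M\|\Gamma$ be reachable and semi-terminal, and suppose that $M$ is inconsistent. Since *Fail* does not apply, we can write $M=P\,l^\Delta Q$, where $Q$ has no decisions. By $(\ast)$, no model contains $P\,l$, so $P$ forces $\overline l$. By Lemma 2(a), $P\,\overline l$ is a record. Thus *Backjump* applies with $l'=\overline l$, a contradiction.

So $M$ is consistent. Since *Decide* does not apply, $M$ is an assignment. It falsifies no clause of $F\cup\Pi^{cl}$, because clauses are nonempty and *Unit Propagate Learn* could append any literal of a falsified one. No set unfounded on $M$ contains an atom $a\in M^+$, because *Unfounded* could then append $\neg a$. By Lemma 1, $M$ is a model.

(c) If *FailState* is reachable, then so is a state whose record is inconsistent and has no decisions. By $(\ast)$ with $P$ empty, there are no models.

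Conversely, suppose that there are no models, and follow basic edges from $\emptyset\|\emptyset$ for as long as possible. By (a), this process stops at a semi-terminal node. By (b), that node is *FailState*. ∎

### A.2 Proof of Proposition 2

The programs $\pi$ and $\Pi^o$ differ only by the constraints $F^r$. Both have $A$ as their set of atoms and as their set of heads, and $\pi^{cl}=(\Pi^o)^{cl}\cup F$. Constraints play no part in the condition that defines an unfounded set.

(a) Since $\Pi$ has no constraints, condition (iii) of Lemma 1 for $[F,\Pi]$ says that $N\models F$ and $W(N)=N$. Every model of $(F,\Pi)$ has these two properties. Conversely, suppose that $N$ has them. The operator $W$ is monotone and $N^O\subseteq N$, so $W^{fix}(N^O)\subseteq N$. By totality the two sets are equal, and $N$ is a model of $(F,\Pi)$.

By the opening observations, condition (iii) for $[F,\Pi]$ is also equivalent to condition (iii) for $[\emptyset,\pi]$. Since $Head(\pi)=A$, the models of $[\emptyset,\pi]$ are the assignments $N$ for which $N^+$ is an answer set of $\pi$.

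(b) The same observations give $\textit{ED-Comp}(\pi)=\textit{ED-Comp}(\Pi^o)\cup F$. Call this set $G$. The theories $[G,\pi]$ and $[G,\Pi^o]$ have the same atoms, and $G\cup\pi^{cl}=G=G\cup(\Pi^o)^{cl}$. The operation $(\cdot)^o$ adds the same rules to both programs, so the two theories have the same unfounded sets. By Lemma 1 they have the same models. The nodes and edges of the two graphs are defined in terms of these data alone, so the graphs are equal. ∎
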